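# A Subsumption Algorithm That Is Quasi-Polynomial in the Cost of the Best Join Plan

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of testing θ–subsumption, $D \vdash_\theta C$, depends on the order in which the literals of $D$ are matched. We ask how much is lost when a good order, or more generally a good plan of joins and projections, exists but is not known. We give a deterministic algorithm with running time $n^{O(\log M)}$, where $n$ is the input length and $M\ge 2$ bounds the intermediate tables of some plan. The algorithm receives neither the plan nor $M$. In particular, constraint satisfaction problems of bounded joinwidth, whose complexity was left open by Ganian, Ordyniak and Szeider (2019), are solvable in quasi-polynomial time. We then show that they are not solvable in polynomial time, unless learning with errors in dimension $\ell$ (with modulus about $\ell^3$ and noise width $\ell$) can be solved in time $2^{O(\ell^{2/3}\log\ell)}$. This holds already for literal orders without projections. Our subsumption test also covers refutations that reuse tables, and for these the exponent $\log M$ is optimal under the Exponential Time Hypothesis. Under corresponding bounds on plans or refutations, we obtain quasi-polynomial algorithms for counting substitutions, for θ–reduction, and for learning a clause with membership queries.

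## 1 INTRODUCTION

Systems for Inductive Logic Programming (ILP) use θ–subsumption (Plotkin, 1970) to test coverage and to remove redundancy. The test is NP–complete, and much work has gone into choosing the order in which literals are matched (Struyf and Blockeel, 2003; Maloberti and Sebag, 2004). The quality of an order can be measured as follows. We always take $C$ to be ground, skolemizing it if necessary.

**Definition 1** *A* matching *of a clause $D$ into a clause $C$ is a substitution $\theta$ for the variables of $D$ with $D\theta\subseteq C$. We write $D\vdash_\theta C$ if one exists. $D$ is* $M$–determinate *with respect to $C$ if its literals can be ordered so that every prefix has at most $M$ matchings into $C$.*

Kietz and Lübbe (1994) treated the case in which every prefix has exactly one matching. They require only that a suitable order exists, and it may differ from example to example. Their algorithm finds it greedily. They also split the remaining literals into independent *locals*, whose bindings can be forgotten once the local has been matched. This is a simple use of projection.

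Their greedy argument is special to $M=1$. Once several partial matchings are alive, a literal that is cheap now may make every continuation expensive. So the general question is whether subsumption is easy whenever *some* way of evaluating it is cheap.

The same question has arisen in constraint satisfaction. The *joinwidth* of Ganian, Ordyniak and Szeider (2019) measures the largest table in the best tree of joins, projections and prunings. Bounded joinwidth properly generalizes bounded fractional hypertree width (Grohe and Marx, 2014) and its extensions by functional dependencies and degree constraints. Ganian et al. solve such instances in polynomial time when the tree is supplied, and they prove that finding it is NP–hard. Their algorithms for an unknown tree are exponential in the number of variables or constraints. They leave open the complexity of bounded joinwidth without a supplied tree.

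We show that this problem is solvable in quasi-polynomial time (Theorem 6). We also show that it is not solvable in polynomial time if learning with errors is subexponentially hard in the sense of Theorem 12. Throughout, $n\ge2$ is the total length of $D$ and $C$, logarithms are binary, and $M\ge2$ is an integer.

## 2 MAKING PLANS PRECISE

Let $U$ be the set of terms and literals occurring in $C$, which we assume to be nonempty. Let $V$ consist of the variables of $D$ and one new variable $I_L$ for each literal $L$ of $D$. Put $\Omega=U^V$.

A *table* $T$ has a *scope* $S\subseteq V$ and a set of *rows* in $U^S$. We write $[T]$ for the set of points of $\Omega$ that extend a row of $T$. The *literal table* $T_L$ has scope $vars(L)\cup\{I_L\}$. It has one row for each $\theta$ with $L\theta\in C$, and in that row $I_L$ has the value $L\theta$. Let $F(D,C)$ be the set of literal tables. The matchings of $D$ correspond bijectively to the points of $\bigcap_L[T_L]$. We regard a partial assignment as a table with one row.

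**Definition 2** *To* prune *a table is to delete some rows, each of which is incompatible with all rows of some $T_L$. A* join plan *is a binary tree whose leaves are the literals of $D$, each occurring once, with a table at every node.*

- *The table at a leaf $L$ is obtained by pruning $T_L$.*
- *The table at an inner node is obtained by joining the tables of its children, pruning, and projecting. The projection must keep every variable that also occurs in a literal outside the subtree.*

*The plan is* $M$–bounded *if every inner node has a table with at most $M$ rows.*

An $M$–determinate clause has an $M$–bounded plan whose inner nodes form a path. A constraint satisfaction instance with explicitly listed relations is a subsumption problem with one literal per constraint. A join decomposition of width $\omega$ in the sense of Ganian et al. gives a join plan whose inner tables have at most $m^\omega$ rows, where $m$ is the size of the largest constraint. They project before pruning, and they also project at the leaves. Postponing these projections gives the same inner tables.

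For failed tests we allow much more freedom.

**Definition 3** *A* derivation *from a set $F$ of tables is a sequence of tables in which each member $T''$ either belongs to $F$ or satisfies $[T]\cap[T']\subseteq[T'']$ for two earlier, possibly equal, members $T,T'$. It is a* refutation *if its last table is empty. It is* $M$–bounded *if all its tables outside $F$ have at most $M$ rows.*

This is a semantic version of the proof system of Atserias, Kolaitis and Vardi (2004). Tables can be reused, scopes can be arbitrarily large, and the sequence can be exponentially long.

We measure tables algebraically, using functions from $\Omega$ to the field with two elements. Let $z_{X,u}$ be the indicator of $X=u$. Let $R_d$ be the span of all products of at most $d$ indicators, and let $R_d(S)$ be the span of those products that use only variables in $S$. Then $R_aR_b\subseteq R_{a+b}$.

Fix $u_0\in U$. A *monomial* is a product of indicators $z_{X,u}$ with distinct variables $X$ and with $u\ne u_0$. Since $\sum_u z_{X,u}=1$, the monomials form a basis of all functions on $\Omega$, and those with at most $d$ factors form a basis of $R_d$. So $R_d$ has dimension $n^{O(d)}$.

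**Definition 4** *The* degree *of a table $T$ with scope $S$ is the least $r$ such that every function on the rows of $T$ is the restriction of a member of $R_r(S)$. The degree of a derivation is the largest degree of its tables.*

**Lemma 1**

1. *A table with at most $M$ rows has degree at most $\lfloor\log M\rfloor$.*
2. *If $k$ variables distinguish the rows of a table, its degree is at most $k$. In particular, every $T_L$ has degree at most 1.*
3. *Deleting rows does not increase the degree. The degree of a join is at most the sum of the two degrees.*

**Proof:**
For (1), use induction on the number of rows. Constants suffice for at most one row. Otherwise let $r=\lfloor\log|T|\rfloor$. Choose a variable $X$ that is not constant on $T$, and a value $u$ that it takes on at least one row and on at most half of the rows. Given a function $g$, interpolate it by $p_0\in R_r(S)$ on the rows with $X\neq u$. Interpolate $g-p_0$ by $p_1\in R_{r-1}(S)$ on the other rows. Then $p_0+z_{X,u}p_1$ interpolates $g$.

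For (2), each row is singled out by a product of $k$ indicators. For (3), a function on a subtable extends to the whole table, and a row of a join is singled out by the product of functions that single out its two parts. □

Part (1) is a standard fact about interpolation (see Anstee, Rónyai and Sali, 2002).

## 3 MAKING THE PLAN UNNECESSARY

### 3.1 LINEAR ALGEBRA SIMULATES EVERY REFUTATION OF LOW DEGREE

There are exponentially many possible scopes, so we cannot generate all small tables. We instead compute one vector space that represents all of them at once.

**Definition 5** *A subspace $J\subseteq R_d$ is* closed *if $fg\in J$ whenever $f\in J\cap R_{d-1}$ and $g\in R_1$. It* knows *a table $T$ if it contains every $f\in R_d$ that vanishes on $[T]$. We write $J_d(F)$ for the least closed subspace of $R_d$ that knows all tables in $F$.*

Multiplying by one indicator at a time shows that a closed $J$ contains $fg$ whenever $f\in J\cap R_a$, $g\in R_b$ and $a+b\le d$.

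**Lemma 2** *Let $J\subseteq R_d$ be closed, and let $T$ have scope $S$ and degree at most $r<d$. If $J$ contains every member of $R_{r+1}(S)$ that vanishes on $[T]$, then $J$ knows $T$.*

**Proof:**
First let $f\in R_d(S)$ vanish on $[T]$. A monomial of $f$ with $e>r$ factors can be written as $wv$, where $v$ has $r+1$ factors. Choose $p\in R_r(S)$ agreeing with $v$ on $T$. Then $v-p\in J$, and so $w(v-p)\in J$. This function vanishes on $[T]$, and subtracting it replaces $wv$ by $wp\in R_{e-1}(S)$. Repeating the step leaves a member of $R_r(S)$ that vanishes on $[T]$, which lies in $J$ by hypothesis. Hence $f\in J$.

Now let $f\in R_d$ vanish on $[T]$. Write $f=\sum_w wf_w$, where $w$ ranges over monomials in the variables outside $S$, and $f_w\in R_{d-e}(S)$ if $w$ has $e$ factors. Fixing the variables of $S$ to any row makes this sum zero. The monomials $w$ are linearly independent, so every $f_w$ vanishes on $[T]$. Thus $f_w\in J$ by the first part, and $wf_w\in J$ by closure. □

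The next lemma is the central step. Its conclusion has the same form and the same $d$ as its hypotheses, so nothing accumulates along a derivation.

**Lemma 3** *Let $J\subseteq R_d$ be closed, with $d\ge3r+2$. Let $T,T',T''$ have degree at most $r$ and satisfy $[T]\cap[T']\subseteq[T'']$. If $J$ knows $T$ and $T'$, then it knows $T''$.*

**Proof:**
By Lemma 2 it suffices to show $f\in J$ for every $f\in R_{r+1}$ that vanishes on $[T'']$.

Let $S$ be the scope of $T$. For each row $\alpha$ of $T$, choose $e_\alpha\in R_r(S)$ that is 1 on $\alpha$ and 0 on the other rows. Choose $e'_\beta$ for the rows $\beta$ of $T'$ in the same way. The function $1-\sum e_\alpha$ vanishes on $[T]$, and $1-\sum e'_\beta$ vanishes on $[T']$. Therefore

$$f\equiv\sum_\alpha fe_\alpha\equiv\sum_{\alpha,\beta}fe_\alpha e'_\beta \pmod J.$$

We split each summand into two members of $R_{3r+2}$, the first vanishing on $[T]$ and the second on $[T']$. Both then lie in $J$.

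Suppose $\alpha$ and $\beta$ disagree on a variable $X$. With $z=z_{X,\alpha(X)}$, the required splitting is

$$fe_\alpha e'_\beta=(1-z)fe_\alpha e'_\beta+zfe_\alpha e'_\beta .$$

Suppose they agree on their common variables. Let $f_\alpha\in R_{r+1}$ be $f$ with the variables of $S$ fixed to $\alpha$, and write

$$fe_\alpha e'_\beta=(f-f_\alpha)e_\alpha e'_\beta+f_\alpha e_\alpha e'_\beta .$$

The first term vanishes on $[T]$. For the second, let $\theta\in[T']$ and $e'_\beta(\theta)\ne0$, so that $\theta$ extends $\beta$. Overwriting $\theta$ with $\alpha$ gives a point of $[T]\cap[T']$, where $f$ is zero. Hence $f_\alpha(\theta)=0$. □

**Theorem 4** *Let $F$ be $F(D,C)$, possibly together with a partial assignment $\rho$, and let $d\ge2$. Whether $1\in J_d(F)$ can be decided in time $n^{O(d)}$. Moreover:*

1. *If $1\in J_d(F)$, there is no matching (extending $\rho$).*
2. *If $F$ has a refutation of degree at most $r$ and $d\geq3r+2$, then $1\in J_d(F)$.*

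*In particular, $d=3\lfloor\log M\rfloor+2$ suffices for every $M$–bounded refutation, whatever its length.*

**Proof:**
All tables in $F$ have degree at most 1. By Lemma 2, Algorithm 1 therefore computes $J_d(F)$. It needs at most $\dim R_d+1$ rounds of Gaussian elimination in the monomial basis.

The members of $R_d$ that vanish on $\bigcap_{T\in F}[T]$ form a closed subspace that knows $F$. This proves (1). For (2), Lemma 3 shows inductively that $J_d(F)$ knows every table of the refutation. The last table is empty, so the constant 1 vanishes on it. The final claim follows from Lemma 1. □

**Algorithm 1**

```
refutes(F,d):
    J := span of all f in R_2(scope(T)) vanishing on the rows of T,
         for all T in F
    repeat
        for each f in a basis of J ∩ R_{d-1} and each indicator z:
            add z*f to J
    until J does not grow
    return (1 in J)
```

Algorithm 1 is the degree-bounded polynomial calculus of Clegg, Edmonds and Impagliazzo (1996). Our contribution is that it simulates arbitrary computations with small tables. Marx (2013) also propagates constraints over all sets of variables that have few partial solutions, but in time exponential in the number of variables.

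Case distinctions can be included as well. A *branching refutation* of $F$ is either a refutation, counted as one leaf, or consists of the following:

- a derivation from $F$, whose tables together with $F$ form a set $F'$;
- a partition of the rows of its last table $T$ into tables $T_1,\dots,T_s$;
- a branching refutation of $F'\cup\{T_i\}$ for each $i$.

This covers backtracking with a different plan in every branch.

**Theorem 5** *If $F$ has a branching refutation with $b$ leaves whose tables have degree at most $r$, then $1\in J_d(F)$ for every $d\ge3r+2+r\lfloor\log b\rfloor$.*

**Proof:**
We use induction on the branching refutation. The case without branching follows from Lemma 3 as above. Otherwise $J=J_d(F)$ knows $F'$ by Lemma 3. Let branch 1 have the most leaves.

For $i>1$, induction gives $1\in J_{d-r}(F'\cup\{T_i\})$. Choose $e_i\in R_r$ that agrees on $[T]$ with the indicator of $[T_i]$. The subspace $\{f\in R_{d-r}:fe_i\in J\}$ is closed in $R_{d-r}$ and knows $F'$. It also knows $T_i$, because $fe_i$ vanishes on $[T]$ whenever $f$ vanishes on $[T_i]$. So it contains 1, which means $e_i\in J$.

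If $f\in R_{r+1}$ vanishes on $[T_1]$, then $f-\sum_{i>1}fe_i$ vanishes on $[T]$. Hence $f\in J$. By Lemma 2, $J$ knows $T_1$, and induction on branch 1 gives $1\in J$. □

Treating the largest branch last is the argument that Clegg et al. use for tree-like resolution.

### 3.2 θ–SUBSUMPTION WITH A BOUNDED JOIN PLAN IS QUASI-POLYNOMIAL

**Theorem 6** *There is a deterministic algorithm that, given any clauses $D$ and $C$, finds a matching or correctly reports that none exists. If $D$ has an $M$–bounded join plan for $C$, it runs in time $n^{O(\log M)}$. The same holds for matchings that must extend a given partial assignment $\rho$ of $vars(D)$.*

**Proof:**
Every answer of Algorithm 2 is correct, by Theorem 4(1) and the final check. Let $r=\lfloor\log M\rfloor$. We show that $F(D,C)\cup\{\sigma\}$ has a refutation of degree at most $2r$ whenever a partial assignment $\sigma$ of $vars(D)$ extends to no matching. Every test with $d=6r+2$ is then exact, so the algorithm stops by that round.

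Delete from the leaf tables all rows that contradict $\sigma$, and run the plan, pruning the same rows as before. Each table is now a subtable of the corresponding original table. Leaf tables have degree at most 1, and inner tables have degree at most $r$. The joins and their prunings have degree at most $2r$, by Lemma 1. If pruning is done against one $T_L$ at a time, each step is allowed by Definition 3.

By induction, every row at a node extends to a matching of the literals below that node that is consistent with $\sigma$. Indeed, a variable occurring below both children lies in both of their scopes, so extensions of compatible rows can be combined. Since $\sigma$ extends to no matching, the root table is empty. □

**Algorithm 2**

```
subsumes(D,C,rho):
    for d = 2,3,...:
        if refutes(F(D,C) ∪ {rho}, d): return no
        sigma := rho
        for each variable X of D not bound by sigma:
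            look for u with not refutes(F(D,C) ∪ {sigma ∪ {X/u}}, d)
            if there is none: continue with the next d
            sigma := sigma ∪ {X/u}
        if D sigma ⊆ C: return sigma
```

**Corollary 7** *Constraint satisfaction instances of length $n$ and joinwidth at most $\omega$, where $\omega\ge1$, can be solved in time $n^{O(\omega\log n)}$ without a decomposition being supplied. For fixed $M$, subsumption for clauses with an $M$–bounded join plan is decidable in polynomial time.*

An order without projections describes a small search tree. For that special case, a quasi-polynomial bound can already be obtained by the method of Beame and Pitassi (1996). Projections merge branches of the search, and this is the part that Lemma 3 handles.

For fixed $k\ge1$, Algorithm 2 is also polynomial on the determinate $k$–local clauses of Kietz and Lübbe. Their determinate part has one matching, and each local has at most $k$ further variables or at most $k$ literals. The tables needed to refute a local therefore have degree at most $k$, by Lemma 1(2).

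### 3.3 MATCHINGS CAN BE COUNTED BY DETERMINACY AND LOCALITY

With Theorem 6 available to recognize determined variables, splitting into locals can replace an unknown plan even for counting.

**Theorem 8** *If $D$ has an $M$–bounded join plan for $C$ and $M\ge n$, its matchings can be counted in time $n^{O(\log M\log n)}$, without knowing the plan or $M$.*

**Proof:**
We consider only partial assignments $\rho$ of $vars(D)$ that extend to a matching. Theorem 6 recognizes them in time $n^{O(\log M)}$.

A variable is *fixed* if all matchings extending $\rho$ agree on it. The *locals* of $\rho$ are the connected components of the unfixed variables, where two variables are adjacent if they share a literal. The matchings extending $\rho$ are the independent combinations of their restrictions to the locals. It therefore suffices to compute the number $N(\rho,K)$ of restrictions to one local $K$.

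Call an extension $\sigma$ of $\rho$ by variables of $K$ *final* if each of its locals inside $K$ has at most $|K|/2$ variables. A *splitting tree* branches at each inner node on all possible values of an unfixed variable of $K$, and has final assignments at its leaves. Any such tree gives

$$N(\rho,K)=\sum_{\text{leaves }\sigma}\ \prod_{\text{locals }K'\subseteq K\text{ of }\sigma}N(\sigma,K').$$

*A small tree exists.* Assign each variable of $K$ to one literal containing it. Take a lowest node of the plan whose subtree receives more than half of $K$. If it is a leaf, let $B$ be its scope; then $B$ contains more than half of $K$. Otherwise let $B$ be the union of its children's scopes. The two child subtrees and the rest of the plan each receive at most half of $K$, and a variable outside $B$ occurs in only one of these three parts.

In either case, all components of $K\setminus B$ have size at most $|K|/2$. The matchings have at most $M^2$ restrictions to $B$. Branching until all of $B\cap K$ is fixed therefore gives a splitting tree with at most $M^2$ leaves.

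*A tree can be found.* Give leaves rank 0. An inner node has rank at most $h$ if all its children do, and all but at most one have rank at most $h-1$. The tree just described has rank at most $2\log M$. Extensions of final assignments are final. Hence, by restricting the tree, the existence of a tree of rank at most $h$ is inherited by extensions.

The procedure $\mathit{find}(\sigma,h)$ returns a leaf if $\sigma$ is final, and otherwise fails if $h=0$. For $h>0$ it tries each unfixed $X\in K$, calling itself with $h-1$ on every possible value of $X$. It commits to the first $X$ for which at most one call fails, and repeats a failed call with $h$. It fails if there is no such $X$ or the repeated call fails.

By induction and the inheritance property, the procedure succeeds whenever a tree of rank at most $h$ exists. A chain of calls with the same $h$ has length at most $n+1$, and each makes $O(n^2)$ calls with $h-1$. So there are $n^{O(h)}$ calls in all. Trying $h=0,1,\dots$ finds a splitting tree in time $n^{O(\log M)}$. The recursion for $N$ has depth $O(\log n)$, which gives the bound. □

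The procedure $\mathit{find}$ is that of Ehrenfeucht and Haussler (1989). The outer recursion is a form of recursive conditioning (Darwiche, 2001).

## 4 REDUCING AND LEARNING CLAUSES

Learners based on the least general generalization (lgg) use subsumption both to reduce hypotheses and to test them. A clause is *reduced* if it subsumes none of its proper subclauses.

**Corollary 9** *If $D$ has an $M$–bounded join plan for its own skolemized copy, a reduced clause equivalent to $D$ can be computed in time $n^{O(\log M)}$.*

**Proof:**
Start with the skolemized copy $C$. Consider its literals in turn, and delete each one if $D$ still subsumes what remains. Deleting literals from $C$ only shrinks the tables of the plan, so Theorem 6 applies to every test. Undoing the skolemization gives a minimal subclause subsumed by $D$. □

For learning, the difficulty is that we assume a good plan only for the unknown target, whereas it is the hypothesis that must be tested.

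Let the target $D$ be a definite Horn clause without constants or function symbols. Examples are ground function-free definite Horn clauses $C$, and $C$ is positive if $D\vdash_\theta C$. The learner predicts the label of each example and is then told the truth. It may also ask for the label of any example it constructs (a *membership query*).

**Theorem 10** *Suppose that $M$ is known and that $F(D,C)$ has an $M$–bounded refutation for every negative example $C$ presented for prediction. Then a learner with membership queries makes at most $|vars(D)|+1$ mistakes and uses time $n^{O(\log M)}$ per example.*

**Proof:**
The learner predicts negative until it sees a positive example. From then on it keeps a constant-free clause $H$ with $D\vdash_\theta H$. Membership queries keep $H$ minimal under deletion of body literals. Initially $H$ is the first positive example, with constants replaced by variables, and minimized. Minimality gives $H=D\sigma$ for a substitution $\sigma$ of variables by variables. So $H$ has no more literals or variables than $D$.

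The learner predicts negative exactly when $1\in J_d(F(H,C))$, where $d=3\lfloor\log M\rfloor+2$. This is correct on every negative example. To see this, map an assignment $\theta$ for $H$ to the assignment for $D$ given by $X\mapsto\theta(X\sigma)$ and $I_L\mapsto\theta(I_{L\sigma})$. The preimage of any $[T]$ is described by a table with no more rows than $T$. The preimage of $[T_L]$ contains $[T_{L\sigma}]$. An $M$–bounded refutation for $D$ thus gives one for $H$, and Theorem 4 applies.

After a mistake, therefore, $C$ is positive and $H\not\vdash_\theta C$. Replace the constants of $C$ by new variables, take the lgg with $H$, and minimize it to obtain $H'$. Then $D\vdash_\theta H'\vdash_\theta C$, and $H'\tau\subseteq H$ for some $\tau$. Minimality of $H$ forces $H'\tau=H$. If $\tau$ were injective, $H$ would be a variant of $H'$ and would subsume $C$. So $H'$ has more variables than $H$, which can happen at most $|vars(D)|$ times. □

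The loop of generalizing and minimizing is known (Khardon, 1999; ten Cate, Dalmau and Kolaitis, 2013). Theorem 4 adds the bound on prediction time, with a refutation that may change from example to example.

## 5 BOUNDING THE EFFICIENCY

### 5.1 THE EXPONENT IS OPTIMAL FOR REFUTATIONS UNDER ETH

The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, 3–colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\delta\nu})$ (Impagliazzo, Paturi and Zane, 2001).

**Theorem 11** *Assume ETH. There are a fixed Horn clause $C$ and an $\varepsilon>0$ with the following property. For no function $f$ and constant $c$ does an algorithm with input $D,M$ and running time $f(M)\,n^{\varepsilon\log M+c}$ accept whenever $D\vdash_\theta C$ and reject whenever $F(D,C)$ has an $M$–bounded refutation.*

**Proof:**
Both clauses have a propositional head. The body of $C$ consists of $one(1)$, $zero(0)$, $bit(0)$, $bit(1)$, and $no(x,y,z,w)$ for all Boolean tuples except $(1,0,1,0)$.

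Fix $k$. Divide the vertices of a graph into $k$ groups of size $\lceil\nu/k\rceil$, adding isolated vertices if necessary. Number the colourings of each group from 1 to $g=3^{\lceil\nu/k\rceil}$. The body of $D$ contains $bit(Y_{i,a})$ for $1\le i\le k$ and $0\le a\le g$, together with $one(Y_{i,0})$ and $zero(Y_{i,g})$.

Say that group $i$ *selects* $a$ if $Y_{i,a-1}=1$ and $Y_{i,a}=0$. Every group must select some colouring. Add $no(Y_{i,a-1},Y_{i,a},Y_{j,b-1},Y_{j,b})$ whenever colouring $a$ of group $i$ and colouring $b$ of group $j$ make an edge monochromatic, where $i<j$ or $(i,a)=(j,b)$. Then $D\vdash_\theta C$ exactly when the graph is 3–colourable, and $n=O(2^{4\nu/k})$.

Suppose the graph is not 3–colourable. Let $N(a_1,\dots,a_j)$ be the table on $2j$ Boolean variables stating that groups $1,\dots,j$ do not all make these selections. For $j=k$ it follows from a $no$ literal and $bit$ literals.

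For $j<k$, assume that all $N(a_1,\dots,a_j,a)$ have been derived. Let $P_a$ be the table on $2j+1$ Boolean variables stating that the selections $a_1,\dots,a_j$ imply $Y_{j+1,a}=1$. The table $P_0$ follows from $one$ and $bit$ literals. Each further $P_a$ follows from $P_{a-1}$ and $N(a_1,\dots,a_j,a)$. Finally, $P_g$ and a $zero$ literal give $N(a_1,\dots,a_j)$.

The table $N()$ is empty, and all derived tables have at most $M=4^k$ rows. The supposed algorithm would thus decide 3–colourability in time $O(2^{(8\varepsilon+4c/k)\nu})$. Take $\varepsilon=\delta/16$ and $k\ge8c/\delta$. □

### 5.2 POLYNOMIAL TIME FOR LITERAL ORDERS WOULD BREAK LWE

The preceding refutations are long and reuse literals. They leave open whether a single good order might be exploited in polynomial time. Such an order certifies both positive and negative answers, so NP–hardness is not to be expected. We use a cryptographic problem instead.

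**Definition 6** *Let $q$ be the least prime above $\ell^3$. In* learning with errors *(LWE) of dimension $\ell$, there is a uniformly random secret $s\in\mathbb Z_q^\ell$. An algorithm may draw independent samples $(a,\langle a,s\rangle+e)$, where $a\in\mathbb Z_q^\ell$ is uniform and $e$ is a centred Gaussian of standard deviation $\ell$, rounded to an integer. It solves LWE if it finds $s$ with probability at least $2/3$ for all large $\ell$.*

The problem is due to Regev (2009). For such parameters, the best classical algorithms known to us take time $2^{\Theta(\ell)}$, even with unlimited access to samples (see Herold, Kirshanova and May, 2018).

**Theorem 12** *Let $\gamma\ge0$. Suppose a randomized algorithm with running time $n^{O((\log n)^\gamma)}$ does one of the following:*

1. *It decides $D\vdash_\theta C$ for function-free Horn clauses of arity at most four, under the promise that $D$ is $n$–determinate with respect to $C$.*
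2. *It decides constraint satisfaction under the promise that the joinwidth is at most 1.*

*Then LWE can be solved in time $2^{O((\ell^{2/3}\log\ell)^{1+\gamma})}$.*

A polynomial algorithm would thus solve LWE in time $2^{O(\ell^{2/3}\log\ell)}$. Any $\gamma<1/2$ would give time $2^{O(\ell^{1-\varepsilon})}$ for some $\varepsilon>0$.

**Proof:**
We build a clause in which each wrong value of a secret coordinate is excluded by a small hidden subclause.

*The samples.* Let $k=\lceil\ell^{1/3}\rceil$ and $t=k^2$. Extend $s$ by zeros, and each $a$ by random entries, to length $k^3$. Divide the coordinates into $k$ blocks of length $t$. Draw $k+1$ groups of $q^t$ samples each. With probability $1-o(1)$, all errors have absolute value at most $B=\ell^2$.

For each coordinate $c$ and each $v\in\mathbb Z_q$, transform every sample $(a_i,b_i)$ with a fresh uniform $\lambda_i\in\mathbb Z_q$:

$$a'_i=a_i+\lambda_i\mathbf 1_c,\qquad b'_i=b_i+\lambda_iv .$$

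Here $\mathbf 1_c$ is the unit vector of coordinate $c$. Then $b'_i-\langle a'_i,s\rangle=e_i+\lambda_i(v-s_c)$. If $v=s_c$, the errors are unchanged. If $v\ne s_c$, the transformed samples are independent and uniform in $\mathbb Z_q^{k^3+1}$.

In the second case, consider all $q^{t(k+1)}$ ways of choosing one transformed sample from each group. Their sums are uniform and pairwise independent. The expected number of choices with

$$\sum a'_i=0,\qquad\sum b'_i=\lfloor q/2\rfloor \tag{$*$}$$

is $q^{t-1}$. By Chebyshev's inequality, there is no such choice with probability at most $q^{1-t}$. There are fewer than $k^3q$ pairs $(c,v)$ with $v\neq s_c$, so with probability $1-o(1)$ all of them have such a choice. Assume this, and the error bound, from now on.

*The clause $D$.* Both clauses have a propositional head. The clause $D$ has a variable $S_c$ for each coordinate, and a gadget $G_{c,v}$ for each pair $(c,v)$. Each gadget has its own variables $Y_{j,u}$, for blocks $j$ and vectors $u\in\mathbb Z_q^t$, and $P_{i,j}$, for samples $i$ and blocks $j$. Write $P_{i,0}$ for $Y_{1,0}$, and $a'_{i,j}$ for block $j$ of this gadget's $a'_i$. The literals of $G_{c,v}$ are:

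1. $add_v(S_c,Y_{j,u},Y_{j,u'},Y_{j,u+u'})$ for all $j,u,u'$;
2. $add_v(S_c,P_{i,j-1},Y_{j,a'_{i,j}},P_{i,j})$ for all $i,j$;
3. $near_{v,b'_i}(S_c,P_{i,k})$ for all $i$;
4. $eq_v(S_c,S_{c'},Y_{j,u})$ for each coordinate $c'$, where $j$ is its block and $u$ is its unit vector within that block.

*The clause $C$.* The constants are the elements of $\mathbb Z_q$ and $\bot$. For all $v,b,x,y\in\mathbb Z_q$, the body contains

- $add_v(v,x,y,x+y)$ and $eq_v(v,x,x)$;
- $near_{v,b}(v,x)$, if $b-x$ is congruent to an integer in $[-B,B]$;
- $add_v(w,\bot,\bot,\bot)$, $eq_v(w,x,\bot)$ and $near_{v,b}(w,\bot)$, for all $w\in\mathbb Z_q\setminus\{v\}$.

So a gadget performs arithmetic if $S_c=v$. Otherwise each of its literals forces the gadget's own variables in that literal to be $\bot$.

There is a matching with $S_c=s_c$ for all $c$. In gadgets with $v=s_c$, let $Y_{j,u}$ be the inner product of $u$ with block $j$ of $s$, and let the $P_{i,j}$ be the resulting partial sums. In all other gadgets use $\bot$.

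*The hidden subclauses.* Let $v\ne s_c$, and let $i_1,\dots,i_{k+1}$ satisfy $(*)$. Define $K_{c,v}\subseteq G_{c,v}$ to contain:

- the literals of types 2 and 3 for these samples;
- for each block $j$ and each $1\le p\le k+1$, the literal of type 1 with $u=\sum_{p'<p}a'_{i_{p'},j}$ and $u'=a'_{i_p,j}$;
- the literal of type 1 with $j=1$ and $u=u'=0$.

Besides $S_c$, this subclause has at most $3k(k+1)$ variables.

Suppose it has a matching with $S_c=v$. Its last literal gives $Y_{1,0}=0$. In each block, its other literals of type 1 telescope to $\sum_pY_{j,a'_{i_p,j}}=0$, by $(*)$. The literals of type 2 then give $\sum_pP_{i_p,k}=0$. By type 3, $\lfloor q/2\rfloor$ is congruent to an integer of absolute value at most $(k+1)B$. This is impossible for large $\ell$, since $q>\ell^3$.

Every matching of $K_{c,v}$ therefore has $S_c\ne v$ and sends all its other variables to $\bot$. In particular, once this subclause has been completed, those variables no longer contribute to the number of matchings.

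*The order.* Put the head first. Then, for each coordinate $c$ in turn, list the subclauses $K_{c,v}$ with $v\ne s_c$ one after another. Once they have all been listed, $S_c=s_c$ is forced. At any point in this phase, only the current $S_c$ and the variables of the current subclause can vary. Each prefix has at most

$$M=(q+1)^{3k(k+1)+1}$$

matchings, and at the end of the phase there is exactly one.

Next list the remaining literals of the gadgets with $v\ne s_c$. All their new variables are forced to be $\bot$. In each gadget with $v=s_c$, start with type 4. Continue with literals of type 1 that produce the other $Y_{j,u}$ by adding one unit vector at a time. Then list type 2 by increasing $j$, and finally everything else. Every new variable is determined by earlier ones, so the number of matchings stays one.

*Recovering the secret.* Add the facts $is_w(w)$, for $w\in\mathbb Z_q$, to $C$. Add also $M$ distinct facts for a new unary predicate $pad$. Let $D_{c,w}$ be $D$ followed by $is_w(S_c)$ and $pad(Z)$, with $Z$ new. Then $D_{c,w}\vdash_\theta C$ exactly when $s_c=w$.

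For either answer, $D_{c,w}$ is $M$–determinate, and $M\le n$. Viewed as a constraint satisfaction instance, its body has a constraint with $M$ tuples, so the same order shows that its joinwidth is at most 1. Both promises hold.

The construction uses only the samples. It needs neither $s$ nor the hidden subclauses. Its size and construction time are $q^{O(k^2)}=2^{O(\ell^{2/3}\log\ell)}$. Running the supposed algorithm on all $k^3q$ instances, with repetitions to reduce its error, recovers $s$ within the stated time. □

The transformation of samples is the one in Regev's (2009) reduction from search to decision. Sums of samples that cancel the secret are the basis of the algorithm of Blum, Kalai and Wasserman (2003). Our additions are the division into blocks, which confines the contradiction to $O(\log n)$ bits, and the value $\bot$, which lets a single order complete many such contradictions.

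The construction also bears on *weak automatability* of resolution (Atserias and Bonet, 2004).

**Corollary 13** *Suppose a polynomial-time algorithm, given a CNF formula and a unary number $N$, accepts satisfiable formulas and rejects those with a tree-like resolution refutation of size at most $N$. Then LWE can be solved in time $2^{O(\ell^{2/3}\log\ell)}$.*

**Proof:**
Take the literals of types 1–3 of $G_{c,v}$ and set $S_c=v$. Encode each variable in binary, and encode each literal by clauses excluding its forbidden bit patterns. The formula has size $q^{O(k^2)}$ and is satisfiable if $v=s_c$. Otherwise $K_{c,v}$ gives an unsatisfiable subformula with $O(k^2\log q)$ Boolean variables. That subformula has a tree-like refutation of size $q^{O(k^2)}$. So the algorithm decides whether $v=s_c$. □

Cryptographic obstacles to proof search go back to Krajíček and Pudlák (1998). Arteche, Carenini and Gray (2024) obtained one from LWE for the much stronger system TC⁰–Frege. We do not know whether Corollary 13 has been observed before.

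## 6 CONCLUSION

If some join plan evaluates a subsumption problem with at most $M$ rows per intermediate table, one fixed algorithm solves that problem in time $n^{O(\log M)}$. Unless LWE has a subexponential algorithm as in Theorem 12, this overhead cannot be made polynomial, even for plain literal orders. Under that assumption, bounded joinwidth is quasi-polynomial but not polynomial.

Two questions remain. Under ETH the exponent is optimal for general refutations, but for orders and join plans with polynomial tables our bounds do not meet: the upper bound is $n^{O(\log n)}$, while the conditional lower bound excludes $n^{O((\log n)^\gamma)}$ only for $\gamma<1/2$. We also do not know whether the additional factor $\log n$ in the exponent for counting is necessary. Our results are asymptotic, and we have not tested the algorithms experimentally.
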